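\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bound}{\mathrm{Bound}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{A Short Proof of the Regret Bound for MNL-Bandits under Inventory and Limited Switches Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer who learns a Multinomial Logit (MNL) choice model from sales may have both a finite inventory and a cap on the number of assortment changes. Zhang, Yang, Wu and Zhang (2022) proposed a UCB-like policy for this setting, with an explicit regret bound that is $\tilde O(T^{1-\alpha/2})$ for a budget of order $T^\alpha$ switches. We give a short proof of that bound, for the same policy and with the same constants. The only outside results we use are the Azuma--Hoeffding inequality and linear programming duality. A monotonicity argument replaces the second-order analysis of the likelihood, and one algebraic identity shows that the policy's linear program is both accurate and optimistic. The proof also avoids a false Lipschitz inequality on which the original argument relies, and it accounts for the rounding of epoch lengths.
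\end{abstract}

\section{Introduction}
What a customer buys depends on the assortment she is shown, and a retailer usually has to learn this dependence while selling. Two constraints make the learning harder. The inventory constraint says that each sale uses resources that are never restocked. The limited switches constraint says that the assortment may change at most $L$ times in $T$ periods.

\citet{zhang} studied both constraints together under the MNL choice model. Their policy works in epochs. In each epoch it computes a maximum likelihood estimate (MLE) and draws assortments from the solution of an optimistic linear program (LP). Their main result, Theorem~5 of that paper, bounds the regret of this policy with high probability.

We know of no proof of this result other than theirs. It controls the MLE through a self-normalized martingale inequality, a matrix lower bound on the Hessian of the likelihood, and a Taylor expansion. It passes to choice probabilities by a weighted Lipschitz inequality, and then treats consumption and revenue by separate decompositions with two martingales each. The weighted Lipschitz inequality is false (see Section~\ref{sec:analysis}), so that argument is also incomplete.

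In this paper, we prove the theorem from three short lemmas, using no result of \citet{zhang}.

\subsection{Literature Review}
We review the closest results and identify the ideas that we borrow.

\textbf{Offline assortment optimization.} An optimal MNL assortment contains no product whose revenue is below the optimal expected revenue \citep{talluri}. Under resource constraints, one applies this fact to revenues reduced by dual prices, as in the column generation method of \citet{liu}. We use both ideas to prove optimism.

\textbf{Online assortment optimization.} The closest precursor of \citet{zhang} is \citet{cheung}, who analyze a UCB policy with inventory but no switching budget, and prove an unweighted Lipschitz inequality for MNL probabilities. \citet[Lemmas A.3 and A.4]{agrawal} show that the revenue of an optimal assortment is monotone in the MNL parameters, and bound the error of the estimated revenue. Our Lemma~\ref{lem:lp} is a variant of these statements. \citet{aznag} and \citet{miao} design other policies for the problem with inventory, the latter by combining dual prices with confidence bounds.

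\textbf{Budgeted bandits.} The LP benchmark follows \citet{badanidiyuru}. The scheme of solving an optimistic LP with a shrunken budget and then summing confidence widths follows \citet{devanur}. Like \citet{zhang}, we keep this scheme.

\textbf{Limited switches.} \citet{dong} study MNL-bandits with few switches and no inventory. \citet{simchi} study bandits with knapsacks under a switching budget. Both analyze policies different from the one considered here. Our Lemma~\ref{lem:width} is a standard estimate for policies that update in epochs; compare \citet{jaksch}.

\textbf{Maximum likelihood estimation.} Examining the likelihood equations on level sets of the ratio of estimated to true parameters is a technique from paired comparisons, used by \citet{simons} and developed by \citet{han}. Their arguments pass through several level sets. In our setting a single one is enough, because every assortment contains the no-purchase option, whose weight is known.

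\subsection{Our contributions}
\begin{itemize}
\item We bound the error of the MLE by adding up its first-order conditions over one level set. This needs no Hessian, Taylor expansion or self-normalized inequality.
\item We derive the accuracy and the optimism of the LP from one identity. This closes the gap in the original proof without enlarging the policy's exploration bonuses.
\item We finish with one martingale for the revenue and one for each resource. The resulting bound is slightly smaller than the original, and the original assumption relating the warm start to the inventory is not needed. Periods left unserved by rounding the epoch lengths appear as a separate term, which we show cannot be dropped.
\end{itemize}

\section{Problem Formulation}
There are $N\ge1$ products, $K\ge1$ resources and $T$ periods. The initial stock of resource $k$ is $Tc(k)$, and $c_{\min}=\min_k c(k)>0$. A sale of product $i$ earns $r(i)\in[0,1]$ and uses $a_k(i)\in[0,1]$ units of resource $k$. The index $0$ stands for no purchase, with $r(0)=a_k(0)=0$.

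In period $t$ the retailer shows an assortment $S_t\subseteq[N]$ and observes a choice $I_t\in S_t\cup\{0\}$. Given the past and $S_t$, this choice has distribution $\varphi(\cdot,S_t\mid v^*)$, where
\[
\varphi(i,S\mid v)=\frac{v_i}{1+v(S)}\quad\text{for } i\in S\cup\{0\},\qquad v(S)=\sum_{j\in S}v_j,\qquad v_0=1,
\]
and $\varphi(i,S\mid v)=0$ for other $i$. The vector $v^*\in[1/R,R]^N$ is unknown. For $b\in\mathbb R^N$ we write
\[
F_b(S\mid v)=\sum_{i\in S}b(i)\,\varphi(i,S\mid v).
\]
Thus $F_r$ is the expected revenue and $F_{a_k}$ is the expected consumption of resource $k$.

\textbf{Inventory and limited switches.} Selling ends as soon as a resource is exhausted, meaning that its stock is zero or too small for the sale of some product. Hence no resource is ever overdrawn, and the danger is an early stop. The assortment may change at most $L$ times.

\textbf{Regret Minimization.} The regret is $\Reg(T)=T\cdot\OPT-\sum_{t}r(I_t)$, where
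\begin{equation}\label{eq:opt}
\OPT=\max_y\Big\{\sum_S y(S)F_r(S\mid v^*)\ :\ \sum_S y(S)F_{a_k}(S\mid v^*)\le c(k)\ \ \forall k\Big\}.
\end{equation}
Here and below, $y$ ranges over probability distributions on assortments. Note that $0\le\OPT\le1$.

\section{UCB-like Policy}
We recall the policy of \citet{zhang}. Fix $\delta\in(0,1)$ and a warm-start length $\tau\le T$ that is a positive multiple of $N$. The number of epochs is $q=\lfloor (L-N)/(K+1)\rfloor$, where $1\le q\le T$. The confidence radius $\varepsilon$ and the shrinkage factor $\omega$ are the original ones, written with some abbreviations:
\begin{gather*}
\kappa=R(1+NR)^2,\qquad \Lambda=\log\frac{2\sqrt T q(K+1)N}{\delta},\qquad \Psi=\kappa\sqrt{\Lambda+\tfrac12},\\
\gamma=\sqrt{1+\frac{NT}{\tau q}},\qquad W=4(\sqrt N+1)\gamma\Psi N\sqrt T,\qquad E=\frac{2N^2\Psi}{\sqrt\tau},\\
D=\sqrt{2T\log\frac{4(K+1)}{\delta}},\qquad \Delta=W+(E+1)D+\tau,\\
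\varepsilon(n)=\frac{(\sqrt N+1)\Psi}{\sqrt n},\qquad \omega=\frac{\Delta}{Tc_{\min}}.
\end{gather*}

Epoch $\ell$ consists of the periods $T_{\ell-1}<t\le T_\ell$. The original schedule is $T_\ell=\tau+\ell\lfloor(T-\tau)/q\rfloor$. We allow this or any other fixed schedule with
\begin{equation}\label{eq:grid}
\tau=T_0\le T_1\le\dots\le T_q\le T,\qquad T_\ell-T_{\ell-1}\le 2T/q .
\end{equation}
Let $n_i^\ell=\sum_{t\le T_\ell}\ind[i\in S_t]$ and $\varepsilon_i^\ell=\varepsilon(n_i^{\ell-1})$. The MLE $\hat v^\ell$ maximizes $\sum_{t\le T_{\ell-1}}\log\varphi(I_t,S_t\mid v)$ over $[1/R,R]^N$. Our proof applies equally to a maximizer over all positive vectors, whenever one exists. The UCB-LP of epoch $\ell$ is
\begin{equation}\label{eq:ucb}
\begin{aligned}
U_\ell=\max_y\ &\sum_S y(S)\Big(F_r(S\mid\hat v^\ell)+\sum_{i\in S}r(i)\varepsilon_i^\ell\Big)\\
\text{s.t. }&\sum_S y(S)\Big(F_{a_k}(S\mid\hat v^\ell)-\sum_{i\in S}a_k(i)\varepsilon_i^\ell\Big)\le(1-\omega)c(k)\quad\forall k .
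\end{aligned}
\end{equation}
If $\omega\le1$, the point mass on $\emptyset$ is feasible. If $\omega>1$ and the LP is infeasible, nothing is offered.

\begin{algorithm}[ht]
\caption{UCB-like Policy \citep{zhang}}\label{alg:ucb}
\begin{algorithmic}[1]
\STATE Show each singleton $\{i\}$ for $\tau/N$ periods in a row.
\FOR{$\ell=1,\dots,q$}
\STATE Compute $\hat v^\ell$ and a basic optimal solution $y_\ell$ of \eqref{eq:ucb}.
\STATE Draw $T_\ell-T_{\ell-1}$ assortments independently from $y_\ell$.
\STATE Show them with equal assortments grouped together. Halt if a resource is exhausted.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As \citet{zhang} observe, a basic solution uses at most $K+1$ assortments, so there are at most $N+(K+1)q\le L$ switches. They also give a compact formulation of \eqref{eq:ucb}, which plays no part in the regret analysis. In our notation, the regret bound in their Theorem~5 is
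\[
\Bound=\Big(1+\frac1{c_{\min}}\Big)\big(W+(E+N+1)D+\tau\big)=\Big(1+\frac1{c_{\min}}\Big)(\Delta+ND).
\]

\begin{theorem}[Regret bound]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:ucb} respects every resource constraint, exhausts no resource if $\omega\le1$, and has
\begin{equation}\label{eq:main}
\Reg(T)\le\Big(1+\frac1{c_{\min}}\Big)\Delta+(T-T_q).
\end{equation}
In particular, $\Reg(T)\le\Bound$ if the epochs cover the horizon, or more generally if $T-T_q\le ND$.
\end{theorem}

Since $\gamma\le\sqrt{1+T/q}$, taking $\tau=\tilde O(\sqrt T)$ and $q=\Theta(T^\alpha)$ gives $\Bound=\tilde O(T^{1-\alpha/2})$ when the other parameters are fixed.

\medskip
\noindent\textbf{Remark} The original proof treats $T_q$ as equal to $T$. The original schedule has $T-T_q<q$, so Theorem~\ref{thm:main} gives $\Bound$ for it whenever $q$ divides $T-\tau$ or $q\le ND$. For every $q$, rounding instead as $T_\ell=\tau+\lfloor\ell(T-\tau)/q\rfloor$ satisfies \eqref{eq:grid} with $T_q=T$, and so gives $\Bound$. Some such care is necessary. Take $N=K=R=\tau=r(1)=c(1)=1$ and $q=2T/5$. Then $\OPT=1/2$, and the original schedule serves only $1+4T/5$ customers, each of whom buys with probability at most $1/2$. Its regret is linear in $T$, although $\Bound=\tilde O(\sqrt T)$.

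\section{Regret Analysis}\label{sec:analysis}
We state the three lemmas and deduce the theorem from them. The lemmas are proved in Appendix~\ref{app:proofs}.

If $\omega>1$, then $\Reg(T)\le T<\Delta/c_{\min}$, and the halting rule enforces the resource constraints. So assume $\omega\le1$. We analyze the run in which the halting rule is ignored. Whenever this run ends with more than one unit of every resource left, it coincides with the actual run.

Within an epoch, we number the pairs $(S_t,I_t)$ in the order in which the assortments were \emph{drawn}. This changes no sum over complete epochs, and hence no estimate, count or total. Given the earlier epochs, the pairs of epoch $\ell$ are then independent, with $S_t\sim y_\ell$ and $I_t\sim\varphi(\cdot,S_t\mid v^*)$.

We first bound the relative error of the MLE.

\begin{lemma}[Parameter bound]\label{lem:mle}
With probability at least $1-\delta/2$, the following event $\mathcal A$ holds:
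\begin{equation}\label{eq:A}
|\hat v_i^\ell-v_i^*|\le\varepsilon_i^\ell\max\{\hat v_i^\ell,v_i^*\}\qquad\text{for all } i\in[N],\ \ell\in[q].
\end{equation}
\end{lemma}

We next transfer this to the LP. Call $w_\ell(S)=\sum_{i\in S}\varepsilon_i^\ell$ the \emph{width} of $S$ in epoch $\ell$.

\begin{lemma}[Accuracy and optimism]\label{lem:lp}
On $\mathcal A$, for every $\ell$:
\begin{enumerate}
\item[(a)] $|F_b(S\mid\hat v^\ell)-F_b(S\mid v^*)|\le w_\ell(S)$ for all $S$ and all $b\in[0,1]^N$;
\item[(b)] $U_\ell\ge(1-\omega)\OPT$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Remark} \citet{zhang} deduce (b) from their Lemma~2, which asserts that $F_b(S\mid v)-F_b(S\mid v')\le\sum_{i\in S}b(i)|\log(v_i/v_i')|$. This fails for $S=\{1,2\}$, $v=(1,1)$, $v'=(1,2)$ and $b=(1/2,1/100)$, where the two sides are $1/25$ and $(\log2)/100$. We use duality so that a weighted inequality is needed only in one direction and at one optimal assortment, where it does hold.

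\medskip
Finally, we add up the widths. For $t$ in epoch $\ell$, put $w_t=w_\ell(S_t)$.

\begin{lemma}[The bound of widths]\label{lem:width}
In every run, $0\le w_t\le E$ for each $t$, and $2\sum_{t=\tau+1}^{T_q}w_t\le W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\tau<t\le T_q$ and $k\in[K]$, define
\[
X_t^0=r(I_t)+2w_t,\qquad X_t^k=a_k(I_t)-2w_t .
\]
Let $m_t^0$ and $m_t^k$ be their conditional means given the earlier pairs. Each bonus in \eqref{eq:ucb} is at most $w_\ell(S)$. So on $\mathcal A$, for $t$ in epoch $\ell$, Lemma~\ref{lem:lp} and the constraints of \eqref{eq:ucb} give
\begin{align*}
m_t^0&=\sum_S y_\ell(S)\big(F_r(S\mid v^*)+2w_\ell(S)\big)\ge U_\ell\ge(1-\omega)\OPT,\\
m_t^k&=\sum_S y_\ell(S)\big(F_{a_k}(S\mid v^*)-2w_\ell(S)\big)\le(1-\omega)c(k).
\end{align*}
Whether or not $\mathcal A$ holds, each of the $K+1$ sequences stays in a fixed interval of length $1+2E$. By Fact~\ref{fact:ah} with $x=\log(4(K+1)/\delta)$ and a union bound, with probability at least $1-\delta/4$,
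\[
\sum_t(m_t^0-X_t^0)\le(E+\tfrac12)D\qquad\text{and}\qquad\sum_t(X_t^k-m_t^k)\le(E+\tfrac12)D\quad\forall k .
\]
These inequalities and $\mathcal A$ hold together with probability at least $1-\delta$. In that case Lemma~\ref{lem:width} yields
\[
\sum_{t\le T_q}a_k(I_t)\le\tau+(1-\omega)Tc(k)+W+(E+\tfrac12)D\le Tc(k)-D/2,
\]
because $\omega Tc(k)\ge\Delta$. As $D\ge\sqrt{2\log8}>2$, no resource is exhausted. In the same way,
\[
\sum_{t\le T_q}r(I_t)\ge(T_q-\tau)(1-\omega)\OPT-W-(E+\tfrac12)D\ge T\cdot\OPT-(T-T_q)-\omega T-\Delta,
\]
because $\OPT\le1$. Since $\omega T=\Delta/c_{\min}$, this is \eqref{eq:main}.
\end{proof}

\section{Conclusion}
We proved the regret bound of \citet{zhang} by elementary means, keeping their estimator, bonuses and LP. Two properties of the MNL model carry the argument. The probability of buying from a set of products is monotone in each weight, which controls the MLE. The expected revenue is a weighted average, which controls the LP. We did not try to improve the dependence on $N$ and $R$, which is built into the policy's choice of $\varepsilon$ and $\omega$.

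\appendix
\section{Some Important Facts}

\begin{fact}[Azuma--Hoeffding; \citealp{hoeffding,azuma}]\label{fact:ah}
Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_s)_{s\ge0}$ and take values in a fixed interval of length $h$. For every $x>0$,
\[
\mathbb P\Big[\sum_{s=1}^n\big(X_s-\mathbb E[X_s\mid\mathcal G_{s-1}]\big)>h\sqrt{nx/2}\Big]\le e^{-x}.
\]
The same bound holds for the negative of the sum.
\end{fact}

\begin{fact}[LP duality]\label{fact:dual}
Consider maximizing $\sum_S y(S)f(S)$ over probability distributions $y$ on a finite set, subject to $\sum_S y(S)g_k(S)\le d_k$ for $k\in[K]$. If this LP is feasible, its value is
\[
\min_{\mu\in\mathbb R_+^K}\Big\{\mu\cdot d+\max_S\Big(f(S)-\sum_k\mu_kg_k(S)\Big)\Big\},
\]
and the minimum is attained.
\end{fact}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mle}}
\textbf{First, the sales concentrate.} Fix a product $j$ and an integer $1\le n\le T$. For $s\le n$, let $X_s$ indicate that $j$ is bought the $s$-th time it is offered, and let $\mathcal G_{s-1}$ be the history just before that choice, including the assortment. If there is no $s$-th offer, let $X_s=0$ and let $\mathcal G_{s-1}$ be the whole history. Apply Fact~\ref{fact:ah} with $h=1$ and $x=2\Lambda$, and take a union bound over $j$, $n$ and both signs. Except with probability at most $2NTe^{-2\Lambda}\le\delta/2$,
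\begin{equation}\label{eq:sales}
\Big|\sum_{t\le T_{\ell-1}}\big(\ind[I_t=j]-\varphi(j,S_t\mid v^*)\big)\Big|\le\sqrt{\Lambda\, n_j^{\ell-1}}\qquad\text{for all } j,\ell .
\end{equation}

\textbf{Then, \eqref{eq:sales} implies \eqref{eq:A}.} Fix $i$ and $\ell$, drop the epoch superscripts, and let $t$ range over $t\le T_{\ell-1}$. Put $\lambda=\hat v_i/v_i^*$ and $d=|\lambda-1|/\max\{1,\lambda\}$. We must show that $d\le\varepsilon(n_i)$, and we may assume $\lambda\ne1$. Let $\sigma$ be the sign of $\lambda-1$, and define
\[
J=\{j\in[N]:\sigma(\hat v_j-\lambda v_j^*)\ge0\},\qquad n_J=\sum_{j\in J}n_j,\qquad P_t(v)=\frac{v(J\cap S_t)}{1+v(S_t)}.
\]
Note that $i\in J$. The probability $P_t(v)$ of buying from $J$ is nondecreasing in the weights inside $J$ and nonincreasing in the others. Hence $\sigma P_t(\hat v)\ge\sigma P_t(\lambda v^*)$, and
\begin{equation}\label{eq:cut}
\begin{split}
\sigma\big(P_t(\hat v)-P_t(v^*)\big)&\ge\sigma\big(P_t(\lambda v^*)-P_t(v^*)\big)\\
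&=\frac{|\lambda-1|\;v^*(J\cap S_t)}{(1+v^*(S_t))(1+\lambda v^*(S_t))}\ge\frac d\kappa\,|J\cap S_t| .
\end{split}
\end{equation}
The last step holds because $v_j^*\ge1/R$ and the denominator is at most $\max\{1,\lambda\}(1+NR)^2$.

The derivative of the log-likelihood with respect to $\log v_j$ is $\sum_t(\ind[I_t=j]-\varphi(j,S_t\mid v))$. For $j\in J$, the difference $\hat v_j-v_j^*$ has sign $\sigma$. Moving $\hat v_j$ towards $v_j^*$ is feasible and cannot increase the likelihood, so
\[
\sigma\sum_t\varphi(j,S_t\mid\hat v)\le\sigma\sum_t\ind[I_t=j]\qquad\text{for all } j\in J .
\]
Sum \eqref{eq:cut} over $t$, and then use this inequality, \eqref{eq:sales} and Cauchy--Schwarz:
\[
\frac d\kappa\,n_J\le\sum_{j\in J}\sigma\sum_t\big(\ind[I_t=j]-\varphi(j,S_t\mid v^*)\big)\le\sum_{j\in J}\sqrt{\Lambda n_j}\le\sqrt{N\Lambda\, n_J}.
\]
Since $n_J\ge n_i>0$, we obtain $d\le\kappa\sqrt{N\Lambda/n_i}\le\varepsilon(n_i)$. \qed

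\subsection{Proof of Lemma~\ref{lem:lp}}
Drop the epoch index. For positive vectors $u,v$ and any $b\in\mathbb R^N$,
\begin{equation}\label{eq:id}
F_b(S\mid u)-F_b(S\mid v)=\sum_{i\in S}\frac{u_i-v_i}{1+u(S)}\big(b(i)-F_b(S\mid v)\big).
\end{equation}
To see this, put $f=F_b(S\mid v)$ and subtract $\sum_{i\in S}v_i(b(i)-f)=f$ from $\sum_{i\in S}u_i(b(i)-f)=(1+u(S))F_b(S\mid u)-u(S)f$.

\textbf{Part (a).} Name the vectors $\hat v$ and $v^*$ as $u$ and $v$, in the order that makes $u(S)\ge v(S)$. Then $1+u(S)\ge\max\{u_i,v_i\}$ for $i\in S$. By \eqref{eq:A}, the $i$-th fraction in \eqref{eq:id} is at most $\varepsilon_i$ in absolute value. The other factor lies in $[-1,1]$, which proves (a).

\textbf{Part (b).} Let $\mu$ attain the minimum in Fact~\ref{fact:dual} for the LP \eqref{eq:ucb}, and put $b=r-\sum_k\mu_ka_k$. Since $r(i)+\sum_k\mu_ka_k(i)\ge b(i)$, every assortment $S$ satisfies
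\begin{equation}\label{eq:dual}
U\ge(1-\omega)\,\mu\cdot c+F_b(S\mid\hat v)+\sum_{i\in S}b(i)\varepsilon_i .
\end{equation}
Choose $S$ to maximize $F_b(\cdot\mid v^*)$, and write $z=F_b(S\mid v^*)$ and $\hat z=F_b(S\mid\hat v)$. The empty assortment shows that $z\ge0$. Also $b(i)\ge z$ for each $i\in S$, because deleting a below-average term would raise the weighted average $z$. In particular $\hat z\ge0$. We claim that
\begin{equation}\label{eq:claim}
z-\hat z\le\sum_{i\in S}b(i)\varepsilon_i .
\end{equation}
This is clear if $\hat z\ge z$. Otherwise $0\le b(i)-\hat z\le b(i)$ for $i\in S$, while \eqref{eq:A} gives $v_i^*-\hat v_i\le\varepsilon_iv_i^*\le\varepsilon_i(1+v^*(S))$. So \eqref{eq:claim} follows from \eqref{eq:id} with $u=v^*$ and $v=\hat v$.

Fact~\ref{fact:dual} for the LP \eqref{eq:opt} gives $\OPT\le\mu\cdot c+z$. Together with \eqref{eq:dual}, \eqref{eq:claim} and $0\le\omega\le1$, this yields
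\[
U\ge(1-\omega)\,\mu\cdot c+z\ge(1-\omega)(\mu\cdot c+z)\ge(1-\omega)\OPT,
\]
which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:width}}
The warm start gives $n_i^{\ell-1}\ge\tau/N$, so $0\le w_t\le N\varepsilon(\tau/N)\le E$. Fix $i$ and $\ell$, and write $n=n_i^{\ell-1}$ and $n'=n_i^\ell$. By \eqref{eq:grid}, $n'\le n+2T/q$. Concavity of the square root then gives $\sqrt n+\sqrt{n'}\le2\sqrt{n+T/q}\le2\gamma\sqrt n$, and therefore
\[
\frac{n'-n}{\sqrt n}\le2\gamma\big(\sqrt{n'}-\sqrt n\big).
\]
The right side telescopes over $\ell$, and $n_i^q\le T$. Hence
\[
\sum_{t=\tau+1}^{T_q}w_t=(\sqrt N+1)\Psi\sum_{i=1}^N\sum_{\ell=1}^q\frac{n_i^\ell-n_i^{\ell-1}}{\sqrt{n_i^{\ell-1}}}\le2(\sqrt N+1)\gamma\Psi N\sqrt T=\frac W2,
\]
as required. \qed

\end{document}
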